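\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\TMP}{\mathrm{TMP}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}
\theoremstyle{definition}
\newtheorem{definition}{\normalfont\scshape Definition}

\begin{document}

\title{Money pumps by least squares:\\ {\Large wasted utility, cost inefficiency, and one first-order condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lanier, Polisson, and Quah show that, for any finite dataset, the money an arbitrageur can pump from a consumer equals both the consumer's least possible waste of quasilinear utility and his least possible additive cost inefficiency. We give a short, self-contained proof. Utility numbers are fitted to the arbitrageur's purchases by least squares, and the first-order condition turns any remaining error into a more profitable trade. The argument needs no duality theorem, matching theorem, or minimization over chains of observations. A weighted version of the same fit proves their long run theorem for distributions with finite second moments, which they obtain by citing Kantorovich duality.
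\end{abstract}

\section{Introduction}

A consumer's mistakes can be measured by the profit they offer to someone else or by the utility they cost him. Lanier, Polisson, and Quah (2026), henceforth LPQ, prove that the two measurements agree. This paper derives their result from the first-order condition of a least squares problem.

An example shows the mechanism. There are three products, and in period $t=1,2,3$ the consumer buys one unit of product $t$. The prices are
\[
\p^1=(3,2,7),\qquad \p^2=(7,3,1),\qquad \p^3=(3,7,3).
\]
Give product $s$ a trial utility $v_s$. The \emph{regret} of period $t$ towards period $s$ is the amount, if any, by which utility net of spending would rise in period $t$ if the consumer bought what he buys in period $s$. The sum of squared regrets is smallest at $v=(1,1,0)$. Three regrets remain, of one dollar each: period 1 towards 2, period 2 towards 3, and period 3 towards 1. They tell an arbitrageur what to do. She buys the products in the order $2,3,1$, sells them in the order $1,2,3$, and earns 3 dollars. This is also the utility that the consumer wastes according to $v$.

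\subsection{TMP and least squares}

The total money pump, $\TMP$, is the most that can be earned by reordering purchases in this way. The main finite data theorem of LPQ says that
\begin{equation}\label{eq:intro}
\TMP=A=Q=\bar\eps ,
\end{equation}
where $A$ is additive cost inefficiency, $Q$ is wasted quasilinear utility, and $\bar\eps$ is the value of a linear program. It also says that one well-behaved utility function attains both $A$ and $Q$.

The difficult part is to find utility numbers under which the arbitrageur's best purchasing order has no regrets. We take the numbers that minimize her squared regrets. At the minimum, each period sends exactly as much regret as it receives. A positive regret can therefore be followed from period to period until it closes a cycle, and trading along that cycle would improve on the best order. So there are no regrets.

Other proofs obtain these numbers from a separate construction or theorem. LPQ minimize over all finite chains of observations, which requires showing that repetitions can be removed from a chain. One can also combine linear programming duality with Birkhoff's theorem, appeal to the matching theorems of K\H{o}nig and Hall, or run an auction and let the bid increment vanish. Our proof uses only the existence of a minimum and one partial derivative. The rest of \eqref{eq:intro} is a single loop of four direct inequalities. The chain argument can itself be written tersely, and against that version our saving for finite data lies in what has to be constructed, not in the number of lines. The saving is larger for infinite data.

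\subsection{The long run money pump}

LPQ also prove that $\TMP_0=A_0=Q_0$ when the data are a joint distribution of prices and bundles with finite second moments. For this they cite Kantorovich duality. The usual short proof of that theorem has three stages. One moves mass between small neighborhoods to show that an optimal coupling has cyclically monotone support, builds a potential from chains, and then checks that the potential is integrable.

The least squares fit replaces all three stages. The fitted utility is integrable from the outset, and its regrets, being balanced, are already a feasible trade. Cycles play no part in our proof of the long run equalities. They enter only for the clause of the theorem that concerns cyclical monotonicity.

\subsection{Related Literature}

\paragraph{Money pumps.} Both theorems below belong to LPQ (their Theorems 2.2 and 3.2), and our contribution is the proof. We take from them the easy inequalities $\TMP\leq A\leq Q$ and the plan of rationalizing the arbitrageur's purchases. The measure $Q$ and the equality $Q=\bar\eps$ are due to Allen and Rehbeck (2026), and money pump indices to Echenique, Lee, and Shum (2011). The case $\TMP=0$ goes back to Browning (1989) and Brown and Calsamiglia (2007). Extending utility numbers by a minimum of affine functions is the method of Afriat (1967).

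\paragraph{Assignment and least squares.} The statement of our Lemma \ref{lem:finite} is classical: an optimal assignment has supporting prices (Egerv\'ary, 1931; Shapley and Shubik, 1971). The chain construction is from Rockafellar (1966), and the auction argument can be found in Bertsekas (1988). What we call regret is called envy in fair division, where trading along envy cycles is a standard step (see Klijn, 2000). Least squares is a known route to theorems of the alternative; see Dax (1997) and, closest to our use, Contesse, Hiriart-Urruty, and Penot (2017). We apply that device to the Afriat inequalities, where every cycle of positive residuals is a money pump. Equality of row and column sums also arises as a first-order condition in matrix balancing (Eaves et al., 1985).

\paragraph{Optimal transport.} For the usual proofs of duality see Villani (2009, Theorem 5.10) and Chewi, Niles-Weed, and Rigollet (2024). Korman, McCann, and Seis (2013) prove duality by placing a quadratic penalty on the marginal constraints and passing to a limit. We penalize the inequalities on utility instead, and one fit is exact. Our passage from cyclical monotonicity to optimality closes up a long stationary trajectory, an idea of Beiglb\"ock (2015); see also Ehrlacher, Lelotte, and Nenna (2026). The uniqueness argument is the familiar comparison of gradients, as in del Barrio and Loubes (2019) and Staudt, Hundrieser, and Munk (2022).

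\medskip
\noindent\textbf{Outline of the paper.} Section \ref{sec:finite} states the finite data theorem and Section \ref{sec:long} the long run theorem. Section \ref{sec:conc} offers closing remarks. The appendix contains the proofs. Appendix \ref{app:finite}, which proves the main theorem, can be read directly after Section \ref{sec:finite}.

\section{The Money Pump}\label{sec:finite}

\subsection{Data and utility}

Fix any non-empty consumption space $X\subseteq\R^L$. A \emph{dataset} is a list $D=(\p^t,\x^t)_{t\leq T}$ with $\p^t\in\R^L_{++}$ and $\x^t\in X$. Observations may repeat.

\begin{definition}
A \emph{utility function} is any $U:X\to[-\infty,\infty)$. We call it \emph{well-behaved} if it has a real-valued, continuous, concave, strictly increasing extension to the convex hull of $X$. We call it \emph{standard} if it has an upper semicontinuous, concave, weakly increasing extension to that hull.
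\end{definition}

\subsection{TMP as a measure of rationality}

For a permutation $\sigma$ of $\{1,\dots,T\}$, let
\[
\MP_\sigma=\sum_t \p^t\cdot(\x^t-\x^{\sigma(t)}),\qquad\qquad \TMP=\max_\sigma \MP_\sigma .
\]
For a utility function $U$ that is finite at every $\x^t$, the consumer's overspending and wasted utility are
\begin{align*}
\bar A(U)&=\sup\Big\{\sum_t \p^t\cdot(\x^t-\y^t)\;:\;\y^1,\dots,\y^T\in X,\ \ \sum_tU(\y^t)\geq\sum_tU(\x^t)\Big\},\\
\bar Q(U)&=\sum_t\Big(\sup_{\y\in X}\big[U(\y)-\p^t\cdot\y\big]-\big[U(\x^t)-\p^t\cdot\x^t\big]\Big).
\end{align*}
Taking infima over all such $U$ gives the \emph{additive cost inefficiency} $A=\inf_U\bar A(U)$ and the \emph{quasilinear utility inefficiency} $Q=\inf_U\bar Q(U)$. Finally, $\bar\eps$ is the infimum of $\sum_t\eps_t$ over $u\in\R^T$ and $\eps\in\R^T_+$ subject to
\begin{equation}\label{eq:lp}
u_s\leq u_t+\p^t\cdot(\x^s-\x^t)+\eps_t\qquad\text{for all }s,t.
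\end{equation}

\begin{theorem}[LPQ]\label{thm:finite}
Every dataset $D$ satisfies
\[
\TMP=A=Q=\bar\eps .
\]
The value $\bar\eps$ is attained, and some well-behaved $U$ has both $\bar A(U)=A$ and $\bar Q(U)=Q$.
\end{theorem}

The proof runs once around the loop $\TMP\leq A\leq Q\leq\bar\eps\leq\TMP$. The first two inequalities come from the definitions and the third from Afriat's formula. The fourth uses the least squares fit. Once the arbitrageur has no regrets, the consumer's waste in each period is the gap between her net utility and his. They buy the same bundles overall, so these gaps add up to her profit.

\section{The Long Run Money Pump}\label{sec:long}

\subsection{The data}

Now the data are a distribution $\pi_0$ on $\R^L_{++}\times X$ with finite second moments and marginals $\mu_0$ and $\nu_0$. Write $\Pi(\mu_0)$ for the distributions on this space with first marginal $\mu_0$, and $\Pi(\mu_0,\nu_0)$ for those that also have second marginal $\nu_0$. The latter, called \emph{couplings}, are the arbitrageur's strategies. Let
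\[
\MP_0(\pi)=\E_{\pi_0}[\p\cdot\x]-\E_\pi[\p\cdot\x],\qquad\qquad \TMP_0=\sup_{\pi\in\Pi(\mu_0,\nu_0)}\MP_0(\pi).
\]
A coupling is \emph{optimal} if it attains this supremum. It is \emph{cyclically monotone} if every finite dataset drawn from its support has $\TMP=0$.

\subsection{$\TMP_0$ as a measure of rationality}

Call a utility function $U$ \emph{integrable} if it is measurable and $\E_{\nu_0}|U|<\infty$. For such $U$, put $V_U(\p)=\sup_{\y\in X}[U(\y)-\p\cdot\y]$ and\footnote{Following LPQ, we set $\E_\pi[U(\x)]=-\infty$ if the negative part of $U$ has infinite expectation. The supremum defining $\bar A_0$ is over those $\pi$ whose expected spending is defined.}
\begin{align*}
\bar A_0(U)&=\sup\big\{\E_{\pi_0}[\p\cdot\x]-\E_\pi[\p\cdot\x]\;:\;\pi\in\Pi(\mu_0),\ \ \E_\pi[U(\x)]\geq\E_{\pi_0}[U(\x)]\big\},\\
\bar Q_0(U)&=\E_{\pi_0}\big[V_U(\p)-U(\x)+\p\cdot\x\big].
\end{align*}
Let $A_0$ and $Q_0$ be the infima of these quantities over integrable $U$.

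\begin{theorem}[LPQ]\label{thm:long}
If $\pi_0$ has finite second moments, then
\[
\TMP_0=A_0=Q_0 .
\]
In addition:
\begin{enumerate}
\item An optimal coupling exists.
\item Some standard $U$ attains both $A_0$ and $Q_0$.
\item A coupling is optimal if and only if it is cyclically monotone.
\item Suppose that the interior $O$ of the support of $\nu_0$ in $\R^L$ is non-empty and connected, and that $\nu_0$ has a positive density on $O$. Then any two standard utility functions attaining $Q_0$ differ by a constant on $O$.
\end{enumerate}
\end{theorem}

The proof fits utility by least squares as before, with one change. Spending need not be square integrable, so large observations receive less weight. The arbitrageur then switches from one bundle to another at a rate proportional to her weighted regret. The first-order condition says that this leaves her distribution of bundles unchanged, and her gain is a positive multiple of the squared error of the fit. At an optimal coupling the error must therefore be zero.

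\section{Conclusion}\label{sec:conc}

A least squares fit of the Afriat inequalities for quasilinear utility either succeeds exactly or leaves residuals that describe a money pump. An optimizing arbitrageur cannot herself be pumped, so for her purchases the fit succeeds. This observation gives the equalities of LPQ both for finite datasets and for distributions with finite second moments.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Afriat, S.~N. (1967). The construction of utility functions from expenditure data. \emph{International Economic Review} 8, 67--77.
\item Allen, R., and J. Rehbeck (2026). Satisficing, aggregation, and quasilinear utility. Appendix B.2, as reported by LPQ.
\item Beiglb\"ock, M. (2015). Cyclical monotonicity and the ergodic theorem. \emph{Ergodic Theory and Dynamical Systems} 35, 710--713.
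\item Bertsekas, D.~P. (1988). The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Annals of Operations Research} 14, 105--123.
\item Brown, D.~J., and C. Calsamiglia (2007). The nonparametric approach to applied welfare analysis. \emph{Economic Theory} 31, 183--188.
\item Browning, M. (1989). A nonparametric test of the life-cycle rational expectations hypothesis. \emph{International Economic Review} 30, 979--992.
\item Chewi, S., J. Niles-Weed, and P. Rigollet (2024). \emph{Statistical Optimal Transport}. arXiv:2407.18163.
\item Contesse, L., J.-B. Hiriart-Urruty, and J.-P. Penot (2017). Least squares solutions of linear inequality systems: a pedestrian approach. \emph{RAIRO Operations Research} 51, 567--575.
\item Dax, A. (1997). An elementary proof of Farkas' lemma. \emph{SIAM Review} 39, 503--507.
\item del Barrio, E., and J.-M. Loubes (2019). Central limit theorems for empirical transportation cost in general dimension. \emph{Annals of Probability} 47, 926--951.
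\item Eaves, B.~C., A.~J. Hoffman, U.~G. Rothblum, and H. Schneider (1985). Line-sum-symmetric scalings of square nonnegative matrices. \emph{Mathematical Programming Study} 25, 124--141.
\item Echenique, F., S. Lee, and M. Shum (2011). The money pump as a measure of revealed preference violations. \emph{Journal of Political Economy} 119, 1201--1223.
\item Egerv\'ary, J. (1931). Matrixok kombinatorius tulajdons\'agair\'ol. \emph{Matematikai \'es Fizikai Lapok} 38, 16--28.
\item Ehrlacher, V., R. Lelotte, and L. Nenna (2026). A land of monotone plenty, bis repetita: from classical to weak optimal transport. arXiv:2606.19516.
\item Klijn, F. (2000). An algorithm for envy-free allocations in an economy with indivisible objects and money. \emph{Social Choice and Welfare} 17, 201--215.
\item Korman, J., R.~J. McCann, and C. Seis (2013). A penalization approach to linear programming duality with application to capacity constrained transport. arXiv:1309.3022.
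\item Lanier, J., M. Polisson, and J.~K.-H. Quah (2026). Revealed preference with optimal transport: money pumps, bounded rationality, and preference recovery. arXiv:2404.04843, version of July 2026 (first posted April 2024).
\item Rockafellar, R.~T. (1966). Characterization of the subdifferentials of convex functions. \emph{Pacific Journal of Mathematics} 17, 497--510.
\item Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.
\item Shapley, L.~S., and M. Shubik (1971). The assignment game I: the core. \emph{International Journal of Game Theory} 1, 111--130.
\item Staudt, T., S. Hundrieser, and A. Munk (2022). On the uniqueness of Kantorovich potentials. arXiv:2201.08316.
\item Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.
\end{list}}

\appendix
\bigskip
\noindent{\LARGE Appendix}

\section{Proofs}

We write $a^+=\max(a,0)$. The function $a\mapsto(a^+)^2$ is convex, with Lipschitz derivative $2a^+$.

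\subsection{Section \ref{sec:finite} Proofs}\label{app:finite}

\begin{lemma}\label{lem:finite}
If $\sigma$ maximizes $\MP_\sigma$, then there are numbers $u_1,\dots,u_T$ such that
\[
u_s-\p^t\cdot\x^s\leq u_{\sigma(t)}-\p^t\cdot\x^{\sigma(t)}\qquad\text{for all }s,t.
\]
\end{lemma}

\begin{proof}
Write $\y^t=\x^{\sigma(t)}$, and for $v\in\R^T$ define the regrets
\[
r_{ts}=\big[v_s-v_t+\p^t\cdot(\y^t-\y^s)\big]^+ .
\]
The continuous function $\sum_{t,s}r_{ts}^2$ depends only on the differences $v_s-v_t$ and tends to infinity with the largest of them, so it has a minimizer $v$. There its derivative in $v_s$ vanishes:
\begin{equation}\label{eq:balance}
\sum_t r_{ts}=\sum_t r_{st}\qquad\text{for every }s.
\end{equation}
Draw an arrow $t\to s$ when $r_{ts}>0$. By \eqref{eq:balance}, a period that receives an arrow also sends one. So if there is any arrow, following arrows leads to a cycle of distinct periods. Adding the regrets around this cycle cancels $v$ and leaves $\sum\p^t\cdot(\y^t-\y^s)>0$, where the sum is over its arrows $t\to s$. Buying $\y^s$ in place of $\y^t$ for each of these arrows is then a permutation more profitable than $\sigma$, which is impossible. Hence every $r_{ts}$ is zero, and we take $u_{\sigma(t)}=v_t$.
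\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
(i) $\TMP\leq A$. Reordering the bundles preserves total utility. So $\TMP\leq\bar A(U)$ for every $U$ that is finite at the observed bundles.

(ii) $A\leq Q$. For any such $U$, if $\sum_tU(\y^t)\geq\sum_tU(\x^t)$ then
\[
\sum_t\p^t\cdot(\x^t-\y^t)\leq\sum_t\Big(\big[U(\y^t)-\p^t\cdot\y^t\big]-\big[U(\x^t)-\p^t\cdot\x^t\big]\Big)\leq\bar Q(U).
\]
Thus $\bar A(U)\leq\bar Q(U)$.

(iii) $Q\leq\bar\eps$. Given $(u,\eps)$ satisfying \eqref{eq:lp}, let
\[
U(\y)=\min_t\big\{u_t+\eps_t+\p^t\cdot(\y-\x^t)\big\}.
\]
This is a minimum of finitely many strictly increasing affine functions, so it is well-behaved. By \eqref{eq:lp} we have $U(\x^t)\geq u_t$. Hence, for all $t$ and $\y$,
\[
U(\y)-\p^t\cdot\y\leq u_t+\eps_t-\p^t\cdot\x^t\leq U(\x^t)-\p^t\cdot\x^t+\eps_t ,
\]
and $\bar Q(U)\leq\sum_t\eps_t$.

(iv) $\bar\eps\leq\TMP$. Take $\sigma$ and $u$ as in Lemma \ref{lem:finite}, and set
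\[
\eps_t=\big[u_{\sigma(t)}-\p^t\cdot\x^{\sigma(t)}\big]-\big[u_t-\p^t\cdot\x^t\big].
\]
The conclusion of the lemma is then exactly \eqref{eq:lp}, and its case $s=t$ gives $\eps_t\geq0$. The utility numbers cancel in the sum, so $\sum_t\eps_t=\MP_\sigma=\TMP$.

The four quantities are therefore equal, and the pair $(u,\eps)$ in (iv) attains $\bar\eps$. The well-behaved $U$ that (iii) builds from this pair satisfies $\TMP\leq\bar A(U)\leq\bar Q(U)\leq\TMP$, so it attains $A$ and $Q$.
\end{proof}

\subsection{Section \ref{sec:long} Proofs}\label{app:long}

Besides Fubini's theorem, we use three textbook facts.
\begin{itemize}
\item[(F1)] A continuous convex function on a Hilbert space that tends to infinity with the norm attains its minimum.
\item[(F2)] The couplings of two Borel probability measures on $\R^L$ form a weakly compact set (Prokhorov's theorem), on which the integral of a non-negative continuous function is lower semicontinuous.\footnote{Couplings of $\mu_0$ and $\nu_0$ on $\R^L\times\R^L$ can be identified with couplings on $\R^L_{++}\times X$. This is immediate if $X$ is Borel. For general $X$, with its relative Borel sets, a Borel subset of $\R^L_{++}\times\R^L$ that misses $\R^L_{++}\times X$ projects onto an analytic set that misses $X$, and such a set is $\nu_0$-null.}
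\item[(F3)] A finite concave function on an open ball is locally Lipschitz and differentiable almost everywhere (Rockafellar, 1970, Theorems 10.4 and 25.5). A locally Lipschitz function on a connected open set is constant if its gradient vanishes almost everywhere.
\end{itemize}
Fact (F3) is needed only for item 4 of the theorem.

\begin{lemma}\label{lem:long}
Suppose that $\pi_0$ has finite second moments and that $\pi\in\Pi(\mu_0,\nu_0)$ is either optimal or cyclically monotone. Then some standard integrable $U$ satisfies
\begin{equation}\label{eq:rat}
U(\x)-\p\cdot\x=V_U(\p)\qquad\text{for $\pi$-almost every }(\p,\x).
\end{equation}
\end{lemma}

\begin{proof}
Write $z=(\p,\x)$ and $z'=(\p',\x')$, and put
\[
g(z,z')=\p\cdot(\x-\x'),\qquad W(z)=1+\|z\|^2,\qquad d\rho=d\pi/W .
\]
Then $|g(z,z')|\leq W(z)+W(z')$. The measure $\rho$ has mass at most one and the same null sets as $\pi$. Finite second moments give $W\in L^2(\rho)$. By Cauchy--Schwarz, every $v\in L^2(\rho)$ therefore has $\int|v|\,d\pi=\int|v|W\,d\rho<\infty$.

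\medskip
\noindent\textsc{Step 1.} \emph{The fit.} For $v\in L^2(\rho)$ let
\[
r(z,z')=\big[v(z')-v(z)+g(z,z')\big]^+,\qquad\quad\Phi(v)=\iint r^2\,d\rho\,d\rho .
\]
The function $\Phi$ is finite, continuous, convex, and unchanged when a constant is added to $v$. Also
\[
|v(z')-v(z)|\leq r(z,z')+r(z',z)+W(z)+W(z').
\]
On the closed subspace $\int v\,d\rho=0$, the $L^2(\rho\otimes\rho)$ norm of the left side is a fixed positive multiple of the norm of $v$. So $\Phi$ tends to infinity with the norm on that subspace, and by (F1) it has a global minimizer $v$. Differentiating in any direction $h\in L^2(\rho)$ gives $\iint r(z,z')[h(z')-h(z)]\,d\rho\,d\rho=0$. This is the analogue of \eqref{eq:balance}: for almost every $z$,
\begin{equation}\label{eq:balance2}
m(z):=\int r(z,z')\,d\rho(z')=\int r(z',z)\,d\rho(z').
\end{equation}

\noindent\textsc{Step 2.} \emph{The trade.} If $v(z)\geq0$, the first integrand in \eqref{eq:balance2} is at most $|v(z')|+W(z)+W(z')$. If $v(z)\leq0$, the second obeys the same bound. Hence $m\leq CW$ almost everywhere, where $C=1+\int(|v|+W)\,d\rho$.

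Draw $z$ from $\pi$. Move to a point $z'$ according to the measure $r(z,z')\,d\rho(z')/(CW(z))$, whose mass is at most one, and with the remaining probability set $z'=z$. The moves have joint measure $C^{-1}r\,d\rho\,d\rho$, and by \eqref{eq:balance2} its two marginals agree. Arrivals thus replace departures exactly, so $z'$ also has distribution $\pi$. Since $v$ is $\pi$-integrable and $g(z,z)=0$,
\begin{equation}\label{eq:gain}
\E\big[g(z,z')\big]=\E\big[v(z')-v(z)+g(z,z')\big]=\Phi(v)/C .
\end{equation}

\noindent\textsc{Step 3.} \emph{The fit is exact.} The distribution of $(\p,\x')$ is a coupling, and by \eqref{eq:gain} it earns $\Phi(v)/C$ more than $\pi$. If $\pi$ is optimal, it follows that $\Phi(v)=0$.

If instead $\pi$ is cyclically monotone, repeat the move to obtain $z_0,\dots,z_n$, each with distribution $\pi$. Almost surely these points lie in the support of $\pi$, so
\[
g(z_0,z_1)+\dots+g(z_{n-1},z_n)+g(z_n,z_0)\leq0 .
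\]
Taking expectations gives $n\Phi(v)/C\leq2\E_\pi[W]$ for every $n$. Again $\Phi(v)=0$.

\medskip
\noindent\textsc{Step 4.} \emph{The utility function.} Put $b(z)=v(z)-\p\cdot\x$. Step 3 says that $v(z')\leq b(z)+\p\cdot\x'$ for $\pi\otimes\pi$-almost every $(z,z')$. Let $S\subseteq\R\times\R^L_+$ be the support of the distribution of $(b(z),\p)$ under $\pi$, and define
\[
U(\y)=\inf_{(\beta,\q)\in S}\,(\beta+\q\cdot\y).
\]
As an infimum of weakly increasing affine functions, $U$ is standard. By Fubini's theorem, for almost every $z'$ the closed set $\{(\beta,\q):\beta+\q\cdot\x'\geq v(z')\}$ has full measure and so contains $S$. Thus $U(\x)\geq v(z)$ for almost every $z$. Almost every $z$ also has $(b(z),\p)\in S$, and then
\[
U(\y)-\p\cdot\y\leq v(z)-\p\cdot\x\qquad\text{for all }\y .
\]
Taking $\y=\x$ shows that $U(\x)=v(z)$ almost surely. So $U$ is integrable, and the last display is \eqref{eq:rat}.
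\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
Let $U$ be any integrable utility function. The function $V_U$ is a supremum of affine functions, so it is measurable and $\E_{\mu_0}[V_U]\in(-\infty,\infty]$. For every coupling $\pi$, equality of marginals gives
\begin{equation}\label{eq:gap}
\bar Q_0(U)=\MP_0(\pi)+\E_\pi\big[V_U(\p)-U(\x)+\p\cdot\x\big],
\end{equation}
where the integrand is non-negative. We also have
\begin{equation}\label{eq:weak}
\TMP_0\leq\bar A_0(U)\leq\bar Q_0(U).
\end{equation}
The first inequality holds because every coupling has the same expected utility as $\pi_0$. For the second we may assume $\E_{\mu_0}[V_U]<\infty$. If $\pi\in\Pi(\mu_0)$ has $\E_\pi[U(\x)]\geq\E_{\nu_0}[U]$, then integrating $\p\cdot\x\geq U(\x)-V_U(\p)$ gives $\E_\pi[\p\cdot\x]\geq\E_{\nu_0}[U]-\E_{\mu_0}[V_U]$, as required.

\medskip
\noindent\emph{The equalities and items 1 and 2.} Over couplings, $\E_\pi[\p\cdot\x]$ differs from $\frac12\E_\pi\|\p+\x\|^2$ by a constant. By (F2) an optimal coupling $\pi^*$ exists. Lemma \ref{lem:long} and \eqref{eq:gap} give a standard $U$ with $\bar Q_0(U)=\MP_0(\pi^*)=\TMP_0$. By \eqref{eq:weak}, $\TMP_0=A_0=Q_0$ and this $U$ attains both infima.

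\medskip
\noindent\emph{Item 3.} If $\pi$ is cyclically monotone, Lemma \ref{lem:long} and \eqref{eq:gap} give a $U$ with $\MP_0(\pi)=\bar Q_0(U)\geq\TMP_0$, so $\pi$ is optimal. Conversely, let $\pi$ be optimal. Lemma \ref{lem:long} gives a $U$ that is finite and satisfies \eqref{eq:rat} on a set of full measure. A finite dataset drawn from that set has $\bar Q(U)=0$, and hence $\TMP=0$ by Theorem \ref{thm:finite}. Every point of the support of $\pi$ is a limit of points of that set, and each $\MP_\sigma$ is continuous in the data. So $\pi$ is cyclically monotone.

\medskip
\noindent\emph{Item 4.} Let $U$ and $U'$ be standard and attain $Q_0$, and use the same letters for their concave extensions. Being integrable, both are finite on a subset of $X$ that is dense in $O$. The convex hull of this subset contains $O$, so both are finite on $O$. By (F3) they are locally Lipschitz and almost everywhere differentiable there.

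Apply \eqref{eq:gap} with $\pi=\pi^*$. For $\pi^*$-almost every $(\p,\x)$, the bundle $\x$ maximizes both $U(\y)-\p\cdot\y$ and $U'(\y)-\p\cdot\y$ over $X$. If $\x\in O$, then by density and continuity it also maximizes them over $O$, so $\nabla U(\x)=\p=\nabla U'(\x)$ whenever both gradients exist. The set of points of $O$ where the gradients exist and differ is therefore $\nu_0$-null. It is also Lebesgue null, because the density is positive. By (F3), $U-U'$ is constant on $O$.
\end{proof}

\end{document}
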